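# Sharp ergodicity bounds for empirical means of Schur stable autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how averaging $n$ independent copies of a Schur stable autoregressive process with matrix $\mathcal Q$ affects its convergence to equilibrium. For any noise with $2r$ moments, $r\ge2$, the Wasserstein-$r$ distance at time $t$ exceeds the distance of the means by at most a constant times $\|\mathcal Q^t\|^2/\sqrt n+\|\mathcal Q^t\|/n$. In general neither term can be improved. If $\mathcal Q$ and the stationary covariance are invertible, we find the asymptotics of the Wasserstein-2 distance as $n\to\infty$. It consists of the Gaussian formula and a quantization term, and is uniform in $t$ on an explicit range, which in dimension one contains all times. For integer-valued noise and a coefficient $q$ whose inverse is a Pisot number of degree $k$, the distance from a start at the stationary mean has the exact order $q^{2t}n^{-1/2}+q^tn^{-(k+1)/2}$ for all $n$ and $t$.

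## 1. Introduction

Consider the scalar recursion
$$X_t(x)=qX_{t-1}(x)+\sigma\xi_t,\qquad X_0(x)=x,\qquad 0<|q|<1,$$
with i.i.d. noise and limit $X_\infty$. Barrera, da Costa and Högele [1] contrast two solvable cases. For standard Gaussian noise,
$$\mathcal W_2^2(X_t(x),X_\infty)=q^{2t}x^2+\frac{\sigma^2}{1-q^2}\Big(1-\sqrt{1-q^{2t}}\Big)^2, \tag{1.1}$$
so the noise component decays at twice the rate of the mean. For Rademacher noise with $q=\sigma=\frac12$,
$$\mathcal W_2^2(X_t(x),X_\infty)=4^{-t}\big(x^2+\tfrac13\big), \tag{1.2}$$
and the two time scales do not separate.

Now let $S_t^{(n)}(x)$ be the average of $n$ independent copies of the Rademacher process. Its noise is nearly Gaussian, so one may expect the separation to return. We prove that, as $n\to\infty$, uniformly in $t\ge1$ and $x$,
$$\mathcal W_2^2\big(S^{(n)}_t(x),S^{(n)}_\infty\big)=(1+o(1))\left(4^{-t}x^2+\frac{(1-\sqrt{1-4^{-t}})^2}{3n}+\frac{4^{-t}}{3n^2}\right). \tag{1.3}$$
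The noise component therefore follows (1.1) until time $\frac12\log_2n$. After that it follows (1.2), reduced by the factor $1/n$. If $q$ is changed to $(\sqrt5-1)/2$, this factor has the order $n^{-3/2}$.

For general multivariate models, the upper bounds for empirical means in [1, Corollary 3.25] do not decrease with $n$. Two standard arguments do better.

- Synchronous coupling bounds the noise component by $C\|\mathcal Q^t\|/\sqrt n$.
- The central limit theorems in Wasserstein distance of Rio [14], Bobkov [3] and Bonis [7] give $C(\|\mathcal Q^t\|^2/\sqrt n+1/n)$. The second term does not decay in time.

In dimension one, first cancelling the most recent innovations and then applying these theorems gives $C(q^{2t}n^{-1/2}+|q|^tn^{-3/4})$. This article finds the correct joint dependence on $n$ and $t$.

In Subsection 3.1 we prove the upper bound $C(\|\mathcal Q^t\|^2/\sqrt n+\|\mathcal Q^t\|/n)$ for every Schur stable matrix and every noise with enough moments. No density and no ergodic interpolation condition in the sense of [1] is needed. If the stationary covariance is invertible, the first term is also a lower bound. In Subsection 3.2 we obtain the multivariate form of (1.3). In dimension one it shows that the order $1/n$ is attained exactly when $1/q$ is an integer and the noise has a lattice distribution. In Subsection 3.3 we show that every exponent $1,\frac32,2,\frac52,\dots$ occurs, through the degree of a Pisot number. In contrast to [1], our constants are not explicit, and we assume $2r$ moments instead of $r$.

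The third term in (1.3) is analogous to the lattice term in the central limit theorems of Esseen [11] and Rio [15]. Diophantine effects on the error in the central limit theorem are studied in [4, 9]. Those results concern a fixed summand, whereas here the summand changes with $t$ and the error must decay with it. Our main estimate shows that, after smoothing at the finest relevant scale, the innovations of each age remove one band of frequencies. An inequality of Bobkov [5], which extends one in [6], turns this into a bound on the score. We then bound transport by the score, in the spirit of Otto and Villani [13]. The gain from matching means under Gaussian smoothing was studied by Chen and Niles-Weed [8]. The arithmetic lower bound uses the idea of Erdős [10].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, and $\mathbb P_Z$ for the law of $Z$. The Fourier transform is $\widehat F(u)=\int e^{i\langle u,z\rangle}F(dz)$. Positive constants $c,C$, and those implied by $\lesssim$, may depend on the model and on $r$, but never on $n,t,x$.

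## 2. The setup

### 2.1. The autoregressive model and its empirical means

Let $(\xi_t)$ be i.i.d. in $\mathbb R^d$, let $\mathcal Q,\Sigma\in\mathbb R^{d\times d}$, and let
$$X_t(x)=\mathcal QX_{t-1}(x)+\Sigma\xi_t,\qquad X_0(x)=x.$$

**Hypothesis 2.1 (Schur stability and moments).** The spectral radius of $\mathcal Q$ is less than one, and $\mathbb E|\xi_1|^{2r}<\infty$ for some $r\ge2$.

Let $\eta=\Sigma(\xi_1-\mathbb E\xi_1)$, with characteristic function $\phi$, and put
$$m=(I_d-\mathcal Q)^{-1}\Sigma\,\mathbb E\xi_1,\qquad \Sigma_t=\sum_{0\le j<t}\mathcal Q^j\,\mathsf{Cov}(\eta)(\mathcal Q^j)^\top,\quad t\le\infty.$$
Let $S^{(n)}_t(x)$ and $S^{(n)}_\infty$ be the averages of $n$ independent copies of $X_t(x)$ and of $X_\infty$. If $(\zeta_j)_{j\in\mathbb Z}$ are independent, each a sum of $n$ independent copies of $\eta$, then
$$S^{(n)}_t(x)\overset{\mathsf d}=m+\mathcal Q^t(x-m)+\frac1n\sum_{j=0}^{t-1}\mathcal Q^j\zeta_j,\qquad S^{(n)}_\infty\overset{\mathsf d}=m+\frac1n\sum_{j=0}^{\infty}\mathcal Q^j\zeta_j. \tag{2.1}$$

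### 2.2. The non-degeneracy hypothesis

**Hypothesis 2.2 (Non-degeneracy).** The matrices $\mathcal Q$ and $\Sigma_\infty$ are invertible.

This holds for $\mathsf{AR}(p)$ models with non-zero last coefficient and non-constant innovations. By the Cayley–Hamilton theorem, it implies that $\Sigma_d$ is invertible.

### 2.3. The Wasserstein distance

We use the following standard facts.

- **(W1)** Adding the same independent vector to both arguments does not increase $\mathcal W_p$.
- **(W2)** $\mathcal W_2^2(X,Y)=|\mathbb EX-\mathbb EY|^2+\mathcal W_2^2(X-\mathbb EX,Y-\mathbb EY)$.
- **(W3)** $|\mathbb Ee^{i\langle u,X\rangle}-\mathbb Ee^{i\langle u,Y\rangle}|\le|u|\,\mathcal W_1(X,Y)$.
- **(W4)** If $p>1$ and a weakly continuous curve of laws $\mu_s$ with finite $p$-th moments solves $\partial_s\mu_s+\operatorname{div}(v_s\mu_s)=0$, then $\mathcal W_p(\mu_0,\mu_1)\le\int_0^1\|v_s\|_{L^p(\mu_s)}ds$. See [2, Theorem 8.3.1].

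Define the *noise component* by $D_p(n,t)=\mathcal W_p(S^{(n)}_t(m),S^{(n)}_\infty)$. Jensen's inequality and the triangle inequality give
$$0\le\mathcal W_p\big(S^{(n)}_t(x),S^{(n)}_\infty\big)-|\mathcal Q^t(x-m)|\le D_p(n,t). \tag{2.2}$$

## 3. Main results

### 3.1. Generic bounds for empirical means

**Theorem 3.1 (Ergodicity bounds uniform in $n$ and $t$).** *Assume Hypothesis 2.1. For all $n\ge1$, $t\ge0$, $x\in\mathbb R^d$ and $1\le p\le r$,*
$$0\le\mathcal W_p\big(S^{(n)}_t(x),S^{(n)}_\infty\big)-|\mathcal Q^t(x-m)|\le C\left(\frac{\|\mathcal Q^t\|^2}{\sqrt n}+\frac{\|\mathcal Q^t\|}{n}\right).$$
*If $\Sigma_\infty$ is invertible, then also $D_1(n,t)\ge c\,\|\mathcal Q^t\|^2/\sqrt n$.*

The proof is given in Appendix B.1. The upper bound allows singular $\mathcal Q$, so it covers $\mathsf{ARMA}(p,q)$ models. It shows that $n\ge\|\mathcal Q^t\|^{-2}$ copies always suffice for the Gaussian order $\|\mathcal Q^t\|^2/\sqrt n$ at time $t$.

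### 3.2. Asymptotics of the Wasserstein-2 distance

Assume Hypothesis 2.2. Let $\Gamma$ be the closed subgroup of $\mathbb R^d$ generated by the vectors
$$\mathcal Q^{-j}(z-z'),\qquad j\ge1,\quad z,z'\in\operatorname{supp}\mathbb P_\eta.$$
It spans $\mathbb R^d$, so $\mathbb R^d/\Gamma$ is compact. With $Z$ uniform on this quotient, put
$$\mathcal V_t=\big\|\operatorname{dist}(\mathcal Q^tZ,\mathcal Q^t\Gamma)\big\|_2,\qquad \mathcal B_t=\mathcal W_2\big(\mathcal N(0,\Sigma_t),\mathcal N(0,\Sigma_\infty)\big).$$
If $\Gamma$ is a lattice, $\mathcal V_t^2$ is the second moment of the uniform law on the Voronoi cell of $\mathcal Q^t\Gamma$. If $\Gamma=\mathbb R^d$, then $\mathcal V_t=0$. We always have $\mathcal V_t\lesssim\|\mathcal Q^t\|$ and $\mathcal B_t\lesssim\|\mathcal Q^t\|^2$.

**Theorem 3.2 (Mean, covariance and quantization).** *Assume Hypothesis 2.1 with $r=2$ and Hypothesis 2.2. There is a sequence $\varepsilon_n\to0$ such that*
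$$\left|\mathcal W_2\big(S^{(n)}_t(x),S^{(n)}_\infty\big)-\sqrt{|\mathcal Q^t(x-m)|^2+\frac{\mathcal B_t^2}{n}+\frac{\mathcal V_t^2}{n^2}}\right|\le\varepsilon_n\left(\frac{\|\mathcal Q^t\|^2}{\sqrt n}+\frac{\|\mathcal Q^t\|}{n}\right)$$
*for all $n$, all $x$, and all $t\ge1$ with $\|\mathcal Q^t\|\|\mathcal Q^{-t}\|\le e^{\sqrt n}$. The restriction on $t$ can be dropped if $\Gamma=\mathbb R^d$ or if $\sup_t\|\mathcal Q^t\|\|\mathcal Q^{-t}\|<\infty$, in particular if $d=1$.*

The proof is given in Appendix B.2. The range always contains $1\le t\le c\sqrt n$, while the two terms of Theorem 3.1 cross at a time of order $\log n$.

**Corollary 3.3 (When the order $1/n$ is attained).** *Let $d=1$, $\mathcal Q=q$ with $0<|q|<1$, and let $\eta\not\equiv0$ have four moments. If $1/q\in\mathbb Z$ and $\eta$ has a lattice distribution with maximal span $h$, then*
$$\lim_{n\to\infty}\ \lim_{t\to\infty}\ n|q|^{-t}D_2(n,t)=\frac{h}{\sqrt{12}\,|q|}.$$
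*In every other case this limit is zero.*

*Proof.* The inner limit exists, because its argument is non-increasing in $t$ by (A.1) below and (W1). If $\Gamma\ne\mathbb R$, then $\Gamma$ is a lattice with $q^{-1}\Gamma\subset\Gamma$. Hence $1/q\in\mathbb Z$ and $\eta$ has a lattice distribution. Conversely, in that case $\Gamma=(h/q)\mathbb Z$, so $\mathcal V_t^2=h^2q^{2t-2}/12$. Apply Theorem 3.2. ∎

**Example 3.4.** In the Rademacher model (1.2) we have $h=1$, $\Sigma_\infty=\frac13$ and $\mathcal V_t^2=4^{-t}/3$. This gives (1.3).

A two-dimensional example is the $\mathsf{AR}(2)$ model with coefficients $(1,-\frac12)$ and non-constant integer innovations with four moments. Here $\mathcal Q^4=-\frac14I_2$ and $\mathcal Q^{-1}$ has integer entries. So $\Gamma$ is a lattice, $\mathcal V_t\ge c\|\mathcal Q^t\|$, and Theorem 3.2 applies at all times.

### 3.3. Algebraic coefficients

A *Pisot number* is a real algebraic integer greater than one whose other conjugates lie in the open unit disc. There are Pisot numbers of every degree, and those of degree one are the integers $2,3,\dots$.

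**Theorem 3.5 (The degree determines the exponent).** *Let $d=1$, $\mathcal Q=q\in(0,1)$ and $\Sigma\ne0$. Let $\xi_1$ be integer-valued and non-constant, and assume Hypothesis 2.1. If $1/q$ is algebraic of degree $k$, then for all $n\ge1$ and $t\ge0$*
$$D_r(n,t)\le C\left(\frac{q^{2t}}{\sqrt n}+\frac{q^t}{n^{(k+1)/2}}\right).$$
*If $1/q$ is moreover a Pisot number, then for all $n\ge1$ and $t\ge0$*
$$D_1(n,t)\ge c\left(\frac{q^{2t}}{\sqrt n}+\frac{q^t}{n^{(k+1)/2}}\right).$$

In the Pisot case, no fixed number of copies separates the time scales. The Gaussian order holds at time $t$ exactly when $n\gtrsim q^{-2t/k}$.

For general noise, the gain over $1/n$ can be arbitrarily small even when $\Gamma=\mathbb R$. Hence no universal rate for $\varepsilon_n$ is possible in Theorem 3.2.

**Proposition 3.6 (Arbitrarily slow improvement).** *Let $\gamma_n>0$ tend to zero, and let $d=1$, $\mathcal Q=\frac12$, $\Sigma=1$. There is a bounded noise with $\Gamma=\mathbb R$ such that $D_1(n,t)\ge\gamma_n2^{-t}/n$ for all $t$ and all large $n$.*

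The proofs are given in Appendix B.3.

## Appendix A. Smoothing estimates

Assume Hypotheses 2.1 and 2.2, and put
$$Y_t=\sum_{j=1}^t\mathcal Q^{-j}\zeta_j,\qquad B=\sum_{j\ge0}\mathcal Q^j\zeta_{-j}.$$
These vectors are independent and centered. The Marcinkiewicz–Zygmund inequality gives $\|B\|_{2r}\lesssim\sqrt n$. By (2.1),
$$D_p(n,t)=\frac1n\mathcal W_p\big(\mathcal Q^tY_t,\mathcal Q^t(Y_t+B)\big)\le\frac{\|\mathcal Q^t\|}{n}\mathcal W_p(Y_t,Y_t+B), \tag{A.1}$$
with equality if $d=1$.

If $Y$ has a positive smooth density $f$, its *score* is $\varrho_Y=\nabla\log f(Y)$. Put
$$\mathcal I_p(Y)=\sup_{|y|=1}\|\langle y,\varrho_Y\rangle\|_p.$$
For $Z$ independent of $Y$ we have $\varrho_{Y+Z}=\mathbb E[\varrho_Y\mid Y+Z]$. So adding an independent vector does not increase $\|\langle y,\varrho_Y\rangle\|_p$.

**Lemma A.1 (Centered perturbations).** *Let $p\ge2$, and let $Y\in L^p$ have a positive smooth density $f$. Let $(B_0,B_1)$ be a pair of centered vectors in $L^{2p}$, independent of $Y$. Put $B_s=(1-s)B_0+sB_1$ and $\Delta_s=B_s-B_s'$, where the prime denotes an independent copy of the pair. Then*
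$$\mathcal W_p(Y+B_0,Y+B_1)\le\int_0^1\big\||\Delta_1-\Delta_0|\,\omega(\Delta_s)\big\|_p\,ds,\qquad \omega(y)=\left\|\frac{f(Y)-f(Y+y)}{f(Y)+f(Y+y)}\right\|_p. \tag{A.2}$$
*Moreover $\omega\le1$, and*
$$\omega(y)^p\le\|f-f(\cdot+y)\|_{L^1},\qquad \omega(y)\le\|\langle y,\varrho_Y\rangle\|_p. \tag{A.3}$$
*In particular,*
$$\mathcal W_p(Y+B_0,Y+B_1)\le4\,\mathcal I_p(Y)\,\|B_1-B_0\|_{2p}\max_{i=0,1}\|B_i\|_{2p}. \tag{A.4}$$

*Proof.* The curve $Z_s=Y+B_s$ has velocity $v_s(Z_s)=\mathbb E[B_1-B_0\mid Z_s]$. Fix $z$ and write $A=f(z-B_s)$, $A'=f(z-B'_s)$. Centering and exchangeability give
$$\mathbb E[(B_1-B_0)A]=\tfrac12\mathbb E[(\Delta_1-\Delta_0)(A-A')]=\mathbb E\Big[(\Delta_1-\Delta_0)\frac{A-A'}{A+A'}\,A\Big].$$
Dividing by the density $\mathbb EA$ of $Z_s$, we obtain
$$v_s(Z_s)=\mathbb E\Big[(\Delta_1-\Delta_0)\frac{f(Y)-f(Y+\Delta_s)}{f(Y)+f(Y+\Delta_s)}\ \Big|\ Z_s\Big].$$
Jensen's inequality and (W4) prove (A.2).

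The first bound in (A.3) holds because the ratio has modulus at most one. For the second, note that $a^{1/p}|a-b|/(a+b)\le p|a^{1/p}-b^{1/p}|$ for $a,b>0$. Therefore
$$\omega(y)\le p\|f^{1/p}-f^{1/p}(\cdot+y)\|_{L^p}\le p\|\partial_yf^{1/p}\|_{L^p}=\|\langle y,\varrho_Y\rangle\|_p.$$
The Cauchy–Schwarz inequality gives (A.4). ∎

We use the following theorem of Bobkov [5]. If $\ell+1$ independent real random variables have densities of total variations $b_1,\dots,b_{\ell+1}$, then the score $\varrho$ of their sum satisfies
$$\mathbb E|\varrho|^\ell\le c_\ell\sum_j\prod_{i\ne j}b_i,$$
where $c_\ell$ depends only on $\ell$.

**Lemma A.2 (From total variation to scores).** *Let $Z$ be a sum of $\ell+1\ge2$ independent vectors whose densities $f_i$ are smooth and almost everywhere positive. If $\|\partial_yf_i\|_{L^1}\le\epsilon$ for all $i$, then $\|\langle y,\varrho_Z\rangle\|_\ell\le C_\ell\,\epsilon$.*

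*Proof.* We may take $y=e_1$. Condition on the other $d-1$ coordinates of all the summands. The conditional densities of the first coordinates have independent total variations $b_i$, with $\mathbb Eb_i=\|\partial_1f_i\|_{L^1}$. The variable $\langle e_1,\varrho_Z\rangle$ is the conditional expectation, given $Z$, of the resulting one-dimensional score. Apply Jensen's inequality and Bobkov's theorem, and take expectations. ∎

**Lemma A.3 (Removing a band of frequencies).** *Let $\nu$ be a probability measure and $F\in L^1(\mathbb R^d)$. If $\widehat F$ is supported in a compact set on which $|\widehat\nu|<1$, then $\|F*\nu^{*n}\|_{L^1}\le Ce^{-cn}$, with constants depending on $F$ and $\nu$.*

*Proof.* Choose a Schwartz function $G$ such that $0\le\widehat G\le1$, $\widehat G=1$ on $\operatorname{supp}\widehat F$, and $\widehat G$ has compact support in $\{|\widehat\nu|<1\}$. Then $F*\nu^{*n}=F*(G*\nu)^{*n}$. The spectral radius of $G*\nu$ in the Banach algebra $L^1$ equals $\sup|\widehat G\widehat\nu|$, which is less than one. ∎

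**The smoothing vector.** Let $\lambda$ be the law of $\sum_{i=0}^{d-1}\mathcal Q^{-i}\eta_i$, where the $\eta_i$ are independent copies of $\eta$. Its covariance is invertible. Conditioning on a large ball, we write $\lambda=\kappa\lambda_0+(1-\kappa)\lambda_1$, where $\kappa>0$ and $\lambda_0$ has compact support and invertible covariance. Choose $\delta\in(0,1)$ so small that
$$0<|\widehat\lambda_0(u)|\le e^{-c|u|^2}\qquad\text{for }|u|\le2\delta\|\mathcal Q^{-1}\|.$$
Then $|\widehat\lambda|<1$ on this ball, except at the origin. We fix three objects.

- $\chi$ is a Schwartz function with $\widehat\chi=1$ on $\{|u|\le\delta\}$ and $\widehat\chi=0$ on $\{|u|\ge2\delta\}$.
- $\theta$ is an even Schwartz probability density with $\widehat\theta$ supported in $\{|u|\le\delta\}$, for example a normalized square of an even band-limited function. It is analytic, hence almost everywhere positive, and $\theta=\theta*\chi$.
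- $\Theta$ is the sum of $\ell+1$ independent vectors with density $\theta$, where $\ell=\max\{4,\lceil r\rceil\}$. Its density is smooth and positive.

The vector $\Theta$ and its copies $\Theta',\Theta''$ are independent of each other and of the noise.

**Proposition A.4 (Multiscale smoothing).** *For $t\ge d$, $n\ge1$ and $y\in\mathbb R^d$,*
$$\|\partial_y\chi*\mathbb P_{Y_t}\|_{L^1}\lesssim n^{-1/2}|\mathcal Q^ty|+e^{-cn}|y|, \tag{A.5}$$
$$\|\langle y,\varrho_{Y_t+\Theta}\rangle\|_\ell\lesssim n^{-1/2}|\mathcal Q^ty|+e^{-cn}|y|. \tag{A.6}$$

*Proof.* We first show that
$$\|\partial_y\chi*\lambda^{*n}\|_{L^1}\lesssim n^{-1/2}|y|. \tag{A.7}$$
Translate $\lambda_0$ to have mean zero. On the support of $\widehat\chi$ we have $\widehat\lambda_0=e^{-g}$, with $g$ smooth, $g(u)=O(|u|^2)$ and $\operatorname{Re}g(u)\ge c|u|^2$. So the functions $w\mapsto\widehat\chi(w/\sqrt N)\,\widehat\lambda_0(w/\sqrt N)^N$, $N\ge1$, form a bounded set in the Schwartz space. Rescaling gives $\|\partial_y\chi*\lambda_0^{*N}\|_{L^1}\lesssim(1+N)^{-1/2}|y|$, and this also holds for $N=0$. Averaging over a binomial $N$ with parameters $n,\kappa$ proves (A.7).

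For a function or measure $F$, let $F^{[j]}$ be its push-forward under $\mathcal Q^{-j}$. Push-forward preserves $L^1$ norms and convolutions, and $\partial_y(F^{[j]})=(\partial_{\mathcal Q^jy}F)^{[j]}$. Let $\psi=\chi^{[-1]}-\chi$. Then $\widehat\psi(u)=\widehat\chi(\mathcal Q^\top u)-\widehat\chi(u)$ is supported in a compact set on which $|\widehat\lambda|<1$. With $J=t-d+1$ we have the telescoping identity
$$\chi=\sum_{j=1}^{J}\psi^{[j]}+\chi^{[J]}.$$
For each $1\le j\le J$, the terms $j,\dots,j+d-1$ of $Y_t$ show that $(\lambda^{*n})^{[j]}$ is a convolution factor of $\mathbb P_{Y_t}$. Apply Lemma A.3 to the partial derivatives of $\psi$, and (A.7) to the last term. This gives
$$\|\partial_y\chi*\mathbb P_{Y_t}\|_{L^1}\lesssim e^{-cn}\sum_{j=1}^J|\mathcal Q^jy|+n^{-1/2}|\mathcal Q^Jy|.$$
Since $\sum_j\|\mathcal Q^j\|<\infty$ and $|\mathcal Q^Jy|\lesssim|\mathcal Q^ty|$, we obtain (A.5).

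For (A.6), let $n>\ell$. Form $\ell+1$ groups of $\lfloor n/(\ell+1)\rfloor$ copies of the process, and give each group one summand of $\Theta$. Then $Y_t+\Theta$ is a sum of $\ell+1$ independent vectors and an independent remainder. Since $\theta=\theta*\chi$, the derivative of each of their densities obeys the bound (A.5). Apply Lemma A.2. For $n\le\ell$, apply that lemma to $\Theta$ alone. ∎

Combining (A.4), (A.6) and $\|B\|_{2r}\lesssim\sqrt n$, we obtain for $t\ge d$
$$\mathcal W_r(Y_t+\Theta,Y_t+\Theta+B)\lesssim\sqrt n\,\|\mathcal Q^t\|+ne^{-cn}. \tag{A.8}$$
By the triangle inequality and (W1),
$$\mathcal W_r(Y_t,Y_t+B)\le2\mathcal W_r(Y_t,Y_t+\Theta)+C\big(\sqrt n\,\|\mathcal Q^t\|+ne^{-cn}\big). \tag{A.9}$$

## Appendix B. Proofs

### B.1. Proofs of Subsection 3.1

**Proof of Theorem 3.1.** By (2.2) it suffices to bound $D_r$. For the finitely many $t<d$, synchronous coupling gives
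$$D_r(n,t)\lesssim\|\mathcal Q^t\|/\sqrt n\lesssim\|\mathcal Q^t\|^2/\sqrt n.$$
For $t\ge d$ and under Hypothesis 2.2, the bound follows from (A.1), (A.9) and $\mathcal W_r(Y_t,Y_t+\Theta)\le\|\Theta\|_r$.

In general, let $E$ be the span of the sets $\mathcal Q^j\operatorname{supp}\mathbb P_\eta$, $j\ge d$. It is invariant under $\mathcal Q$. It also lies in the range of $\mathcal Q^d$, on which $\mathcal Q$ is injective. If $E=\{0\}$, then $D_r(n,t)=0$ for $t\ge d$. Otherwise the model on $E$ with matrix $\mathcal Q|_E$ and noise $\mathcal Q^d\eta$ satisfies Hypothesis 2.2. Remove the first $d$ terms of both sums in (2.1). By (W1), $D_r(n,t)$ is at most the noise component of the new model at time $t-d$. Since $\|(\mathcal Q|_E)^{t-d}\|\lesssim\|\mathcal Q^t\|$, the upper bound follows.

For the lower bound, put $U_t=\sqrt n(S^{(n)}_t(m)-m)$ and $U_\infty=\sqrt n(S^{(n)}_\infty-m)$. Then $U_\infty\overset{\mathsf d}=U_t+\mathcal Q^tU_\infty'$, with $U'_\infty$ an independent copy of $U_\infty$. Choose $u$ of small fixed length $\epsilon$ such that $w=(\mathcal Q^t)^\top u$ has length $\epsilon\|\mathcal Q^t\|$. Then $|\mathbb Ee^{i\langle u,U_t\rangle}|\ge\frac12$. The fourth moment of $U_\infty$ is bounded in $n$, so
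$$1-\mathbb E\cos\langle w,U_\infty\rangle\ge\tfrac12\langle w,\Sigma_\infty w\rangle-C|w|^4\ge c|w|^2.$$
Now (W3) gives $\sqrt n\,D_1(n,t)=\mathcal W_1(U_t,U_\infty)\ge c\|\mathcal Q^t\|^2$. ∎

### B.2. Proofs of Subsection 3.2

The annihilator of $\Gamma$ is
$$\Gamma^*=\{u:e^{i\langle u,g\rangle}=1\text{ for all }g\in\Gamma\}=\{u:|\phi((\mathcal Q^{-j})^\top u)|=1\text{ for all }j\ge1\}.$$
By the choice of $\delta$, it contains no point with $0<|u|\le2\delta$. In particular, $\Theta$ is uniformly distributed modulo $\Gamma$. The vector $Y_t$ takes its values in a single coset of $\Gamma$.

**Lemma B.1 (Invariance along $\Gamma$).** *Let $F$ be a Schwartz function with compactly supported $\widehat F$. There are constants $t_F,c_F,C_F>0$ such that, for $t\ge t_F$ and $g\in\Gamma$,*
$$\|F*(\mathbb P_{Y_t+g}-\mathbb P_{Y_t})\|_{L^1}\le C_F\big(n^{-1/2}|\mathcal Q^tg|+e^{-c_Fn}(1+|g|)\big).$$

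*Proof.* Write $\chi_u(z)=e^{-i\langle u,z\rangle}\chi(z)$ and
$$F=F_0+\sum_{u\in\Gamma^*}F*\chi_u.$$
Only finitely many terms are non-zero, and $\widehat F_0$ has compact support disjoint from $\Gamma^*$. By compactness there is $t_F\ge d$ such that $\prod_{j=1}^{t_F}|\phi((\mathcal Q^{-j})^\top\,\cdot)|<1$ on this support. Lemma A.3 bounds the contribution of $F_0$.

The signed measure $\nu=\mathbb P_{Y_t+g}-\mathbb P_{Y_t}$ lives on one coset of $\Gamma$, where $e^{i\langle u,\cdot\rangle}$ is constant for $u\in\Gamma^*$. Hence
$$\|\chi_u*\nu\|_{L^1}=\|\chi*\nu\|_{L^1}\le\|\partial_g\chi*\mathbb P_{Y_t}\|_{L^1}.$$
Apply (A.5). ∎

**Proof of Theorem 3.2.** By (W2) we may take $x=m$. By Theorem 3.1, the ratio of the left-hand side to the bracket on the right is bounded. We must show that it tends to zero along every admissible sequence with $n\to\infty$. Passing to a subsequence, we may assume that $t$ is constant or that $t\to\infty$.

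If $t$ is constant, the central limit theorem and the convergence of second moments give $\sqrt n\,D_2(n,t)\to\mathcal B_t$, which suffices. So let $t\to\infty$, and put
$$a=\|\mathcal Q^t\|^2,\qquad b=\frac{\|\mathcal Q^t\|}{\sqrt n},$$
$$U=\frac{\mathcal Q^tY_t}{\sqrt n},\qquad R=\frac{\mathcal Q^tB}{\sqrt n},\qquad \widetilde U=\frac{\mathcal Q^t(Y_t+\Theta)}{\sqrt n}.$$
Thus $U_\infty\overset{\mathsf d}=U+R$ and $\sqrt n\,D_2(n,t)=\mathcal W_2(U,U_\infty)$.

*Step 1: Removing the Gaussian part.* Let
$$L=\Sigma_\infty^{-1/2}\big(\Sigma_\infty^{1/2}\Sigma_t\Sigma_\infty^{1/2}\big)^{1/2}\Sigma_\infty^{-1/2}.$$
This matrix is symmetric and positive definite, and $L\Sigma_\infty L=\Sigma_t$. Since $\Sigma_\infty-\Sigma_t=O(a)$, we have $M:=I_d-L=O(a)$. By the Gaussian formula [12], $\mathcal B_t^2=\operatorname{Tr}(\Sigma_t+\Sigma_\infty-2L\Sigma_\infty)$. Expanding both sides shows that, under every coupling,
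$$\mathbb E|U-U_\infty|^2=\mathcal B_t^2+\mathbb E\big\langle U-LU_\infty,\,L^{-1}(U-LU_\infty)\big\rangle.$$
Hence $nD_2(n,t)^2=\mathcal B_t^2+(1+O(a))\,\mathcal W_2^2(U,LU_\infty)$. It remains to prove
$$\mathcal W_2(U,LU_\infty)=\mathcal V_t/\sqrt n+o(a+b).$$
By the triangle inequality, this follows from the three estimates
$$\mathcal W_2(U,\widetilde U)=\mathcal V_t/\sqrt n+o(b), \tag{B.1}$$
$$\mathcal W_2(U+R,\widetilde U+R)=o(b), \tag{B.2}$$
$$\mathcal W_2\big(\widetilde U,L(\widetilde U+R)\big)=o(a+b). \tag{B.3}$$

*Step 2: Proof of (B.1).* The vector $Y_t$ lies in one coset of $\Gamma$, while $Y_t+\Theta$ is uniform modulo $\Gamma$. Therefore $\mathcal W_2(U,\widetilde U)\ge\mathcal V_t/\sqrt n$.

For the upper bound, let $V$ be a measurably chosen minimizer of $|\mathcal Q^tz|$ over $z\in\Theta+\Gamma$. Multiply the pair $(V,\Theta)$ by an independent random sign, which does not change the law of $\Theta$. Then $V$ is centered, and
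$$V-\Theta\in\Gamma,\qquad\|\mathcal Q^tV\|_2=\mathcal V_t,\qquad|\mathcal Q^tV|\lesssim\|\mathcal Q^t\|,\qquad|V|\lesssim e^{\sqrt n}.$$
The last bound is the only use of the restriction on $t$. It also holds if $\Gamma=\mathbb R^d$, since then $V=0$, and if $\|\mathcal Q^t\|\|\mathcal Q^{-t}\|$ is bounded.

We pass from $\mathcal Q^tY_t$ to $\mathcal Q^t(Y_t+\Theta')$ through $\mathcal Q^t(Y_t+V)$ and $\mathcal Q^t(Y_t+V+\Theta')$. The first move costs at most $\mathcal V_t$.

For the third move, apply (A.2) with $Y=\mathcal Q^t(Y_t+\Theta')$, $B_0=0$ and $B_1=\mathcal Q^tV$. By (A.3) and (A.6), the cost is at most
$$C\|\mathcal Q^t\|\big(n^{-1/2}+e^{-cn+\sqrt n}\big)=o(\|\mathcal Q^t\|).$$

For the second move, fix $\epsilon>0$ and let $Z_\epsilon=Y_t+V+\epsilon\Theta''$. Condition on $(V,\Theta)$ and apply Lemma B.1, with $F$ the density of $\epsilon\Theta''$ and $g=V-\Theta$. It shows that the total variation distance between $Z_\epsilon$ and $Y_t+\Theta+\epsilon\Theta''$ tends to zero. By (A.6), the distance between the latter vector and any fixed translate of it also tends to zero. By the first bound in (A.3), the function $\omega$ of $Z_\epsilon$ therefore tends to zero pointwise. Dominated convergence in (A.2) gives $\mathcal W_2(Z_\epsilon,Z_\epsilon+\Theta')\to0$. Thus
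$$\limsup\mathcal W_2(Y_t+V,Y_t+V+\Theta')\le2\epsilon\|\Theta\|_2.$$
Since $\epsilon$ is arbitrary, the second move costs $o(\|\mathcal Q^t\|)$. This proves (B.1).

*Step 3: Proof of (B.2).* For fixed $j$ we have $Y_t+B\overset{\mathsf d}=\mathcal Q^j(Y_{t+j}+B)$. Hence (A.6), applied at time $t+j$, gives $\mathcal I_2(Y_t+B+\mathcal Q^j\Theta')\to0$. By (A.4),
$$\limsup\mathcal W_2(Y_t+B,Y_t+B+\Theta)\le2\|\mathcal Q^j\|\|\Theta\|_2.$$
Letting $j\to\infty$ proves (B.2).

*Step 4: Proof of (B.3).* Suppose first that $\|\mathcal Q^t\|\le1/n$, so that $a=o(b)$. Then (A.8) gives $\mathcal W_2(\widetilde U,\widetilde U+R)\lesssim a+bne^{-cn}=o(b)$, and applying $L$ costs $O(a)$.

Suppose now that $\|\mathcal Q^t\|>1/n$. Then $t\lesssim\log n$ and $\|\mathcal Q^{-t}\|\le n^C$. Rescaling (A.6) gives $\mathcal I_4(\widetilde U)\lesssim1$. The grouping in the proof of (A.6) shows that the density of $\widetilde U$ has two convolution factors whose gradients are bounded in $L^1$. So these densities are bounded in the Sobolev space $W^{2,1}$.

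The laws of $\widetilde U$ converge weakly to $\mathcal N(0,\Sigma_\infty)$, because $\widetilde U-(U+R)\to0$ in $L^2$. By Rellich's theorem, the densities converge to the Gaussian density in $W^{1,1}_{\rm loc}$. Hence $\widetilde U+\Sigma_\infty\varrho_{\widetilde U}\to0$ in probability. Both terms are bounded in $L^4$, so
$$\|\widetilde U+\Sigma_\infty\varrho_{\widetilde U}\|_2\to0. \tag{B.4}$$

Let $G$ be an independent centered Gaussian vector with covariance $K=\mathsf{Cov}(LR)$. The central limit theorem and the convergence of fourth moments give $\mathcal W_4(LR,G)=o(\|\mathcal Q^t\|)$. Applying (A.4) with an optimal coupling, we get
$$\mathcal W_2(L\widetilde U+LR,\,L\widetilde U+G)=o(a).$$

It remains to compare $\widetilde U$ with $L\widetilde U+G$. We have
$$K=L(\Sigma_\infty-\Sigma_t)L=M\Sigma_\infty+\Sigma_\infty M+O(a^2).$$
So the matrix $H=\frac12(K+M\Sigma_\infty-\Sigma_\infty M)$ has symmetric part $K/2$ and equals $M\Sigma_\infty+O(a^2)$. The density $f_s$ of $Z_s=(I_d-sM)\widetilde U+\sqrt s\,G$ solves
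$$\partial_sf_s=\operatorname{div}\big(f_s\,\mathbb E[M\widetilde U\mid Z_s=\cdot\,]+H\nabla f_s\big),$$
since the antisymmetric part of $H$ does not contribute to the divergence. This is a continuity equation with velocity
$$v_s(Z_s)=-\mathbb E\big[M\widetilde U+H(I_d-sM)^{-1}\varrho_{\widetilde U}\ \big|\ Z_s\big].$$
Its $L^2$ norm is at most $\|M\|\,\|\widetilde U+\Sigma_\infty\varrho_{\widetilde U}\|_2+O(a^2)$, which is $o(a)$ by (B.4). Now (W4) proves (B.3). ∎

### B.3. Proofs of Subsection 3.3

**Proof of Theorem 3.5.** Put $\beta=1/q$. After an affine change we may assume that $\Sigma=1$ and that $\xi_1$ is integer-valued with maximal span one. The functions $|\phi|$ and $|\phi'|$ are $2\pi$-periodic, and $\phi'(0)=0$. With $\rho(z)=\operatorname{dist}(z,\mathbb Z)$ it follows that
$$1-C\rho(z)^2\le|\phi(2\pi z)|^2\le e^{-c\rho(z)^2},\qquad|\phi'(2\pi z)|\lesssim\rho(z). \tag{B.5}$$
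Let $\iota$ range over the $k$ embeddings of $\mathbb Q(\beta)$ into $\mathbb C$.

*Step 1: The lower bound.* Let $\beta$ be a Pisot number and fix a small $\epsilon\in(0,1)$. Minkowski's convex body theorem gives a non-zero $\alpha\in\mathbb Z[\beta]$ with
$$|\alpha|\le C_\epsilon n^{(k-1)/2},\qquad|\iota(\alpha)|\le\epsilon/\sqrt n\quad\text{for }\iota\ne\mathrm{id}.$$
Its norm is a non-zero integer, so $|\alpha|\ge1$. The trace of $\alpha\beta^j$ is an integer, so
$$\rho(\alpha\beta^j)\le\epsilon n^{-1/2}\sum_{\iota\ne\mathrm{id}}|\iota(\beta)|^j.$$
For $u=2\pi\alpha$ and small $\epsilon$, (B.5) therefore gives
$$|\mathbb Ee^{iuY_t}|^2\ge1-Cn\sum_{j\ge1}\rho(\alpha\beta^j)^2\ge\tfrac14.$$
Some $j\ge0$ satisfies $q\delta\le|q^ju|\le\delta$. Hence $|\mathbb Ee^{iuB}|\le|\phi(q^ju)|\le1-c$. By (W3),
$$\mathcal W_1(Y_t,Y_t+B)\ge c/|u|\ge c\,n^{-(k-1)/2}.$$
Together with (A.1) and the lower bound of Theorem 3.1, this proves the second assertion.

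*Step 2: A Diophantine estimate.* For $k=1$ or $t<k$, the upper bound follows from Theorem 3.1. So let $t\ge k\ge2$. Put $v=(\beta,\dots,\beta^k)$, and let $\mathbf z^\perp$ denote the projection of $\mathbf z$ orthogonal to $v$. We recall the classical inequality
$$|\mathbf z|\,|\mathbf z^\perp|^{k-1}\ge c\qquad\text{for }\mathbf z\in\mathbb Z^k\setminus\{0\}. \tag{B.6}$$
Indeed, the vectors $\iota(v)$ form a basis of $\mathbb C^k$. Since the trace form is non-degenerate, $\mathbf z=\sum_\iota\iota(\alpha)\iota(v)$ for a unique non-zero $\alpha\in\mathbb Q(\beta)$. These numbers $\alpha$ have a common denominator, so $\prod_\iota|\iota(\alpha)|\ge c$. Finally, $|\alpha|\lesssim|\mathbf z|$, and $|\iota(\alpha)|\lesssim|\mathbf z^\perp|$ for $\iota\ne\mathrm{id}$.

*Step 3: Smoothing at smaller scales.* For $0<s\le1$ put $\theta_s=s^{-1}\theta(\cdot/s)$ and $N_s=ns^{2/(k-1)}$. We claim that
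$$\|\theta_s'*\mathbb P_{Y_t}\|_{L^1}\lesssim n^{-1/2}q^t+s^{-1}e^{-cN_s}. \tag{B.7}$$
If $N_s\le1$, this follows from $\|\theta_s'\|_{L^1}\lesssim1/s$. Let $N_s>1$, so that $n\ge2$. The function $\theta_s'*\chi*\mathbb P_{Y_t}$ satisfies the bound by (A.5). Since $\mathbb P_{Y_k}$ is a convolution factor of $\mathbb P_{Y_t}$, it remains to bound
$$F=(\theta_s'-\theta_s'*\chi)*\mathbb P_{Y_k}.$$

Its Fourier transform is supported in $\delta\le|u|\le\delta/s$. With $\Lambda(u)=\operatorname{dist}(uv/2\pi,\mathbb Z^k)$, (B.5) gives
$$|\widehat F(u)|\lesssim s^{-1}e^{-cn\Lambda(u)^2},\qquad|(\widehat F)'(u)|\lesssim s^{-1}\sqrt n\,e^{-cn\Lambda(u)^2}.$$
Carlson's inequality $\|F\|_{L^1}^2\lesssim\|\widehat F\|_{L^2}\|(\widehat F)'\|_{L^2}$ then yields
$$\|F\|_{L^1}^2\lesssim s^{-2}\sqrt n\int_{\delta\le|u|\le\delta/s}e^{-cn\Lambda(u)^2}du\lesssim s^{-2}\Big(e^{-cn}+\sum_{0<|\mathbf z|\le C/s}e^{-cn|\mathbf z^\perp|^2}\Big).$$
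Here we split the integral according to the nearest lattice point $\mathbf z$, and the term $e^{-cn}$ comes from $\mathbf z=0$. By (B.6), the points $\mathbf z^\perp$ with $|\mathbf z|\le C/s$, including the origin, are $cs^{1/(k-1)}$-separated in a space of dimension $k-1$. The sum is therefore at most
$$C\sum_{j\ge1}j^{k-1}e^{-cN_sj^2}\lesssim e^{-cN_s}.$$
This proves (B.7). Grouping the copies as in the proof of (A.6), we deduce
$$\mathcal I_r(Y_t+s\Theta)\lesssim n^{-1/2}q^t+s^{-1}e^{-cN_s}. \tag{B.8}$$

*Step 4: The upper bound.* Compare both $Y_t+s\Theta$ and $Y_t+\frac s2\Theta'$ with $Y_t+s\Theta+\frac s2\Theta'$. By (A.4) and (B.8),
$$\mathcal W_r\big(Y_t+s\Theta,\,Y_t+\tfrac s2\Theta\big)\lesssim s^2n^{-1/2}q^t+s\,e^{-cN_s}.$$
Let $s_0=n^{-(k-1)/2}$, so that $N_s=(s/s_0)^{2/(k-1)}$. Sum over the numbers $s=2^{-j}$ in $[s_0,1]$, and remove the last smoothing vector at cost at most $s_0\|\Theta\|_r$. This gives
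$$\mathcal W_r(Y_t,Y_t+\Theta)\lesssim n^{-1/2}q^t+s_0.$$
By (A.9), $\mathcal W_r(Y_t,Y_t+B)\lesssim s_0+\sqrt n\,q^t$. Now (A.1) completes the proof. ∎

**Proof of Proposition 3.6.** Choose integers $l(n)\ge0$ with $l(n)\to\infty$ and $2^{-l(n)}/\gamma_n\to\infty$. Each value of $l$ is taken finitely often. So there is a random variable $T$ with full support in $\{0,1,2,\dots\}$ such that
$$n\sum_{j>l(n)}\mathbb P(T>j)\le\tfrac18\qquad\text{for all }n.$$
Let $\xi_1=2^{-T}$. Then $\Gamma$ contains every $2^{-j}$, so $\Gamma=\mathbb R$.

Since $2^j\xi_1$ is an integer when $T\le j$, we have $1-|\phi(2\pi2^j)|^2\le4\,\mathbb P(T>j)$. For $u=2\pi2^{l(n)}$ this gives $|\mathbb Ee^{iuY_t}|^2\ge\frac12$. As in Step 1 above, $|\mathbb Ee^{iuB}|\le1-c$. By (W3) and (A.1),
$$D_1(n,t)\ge c\,2^{-l(n)}\,2^{-t}/n,$$
which is at least $\gamma_n2^{-t}/n$ for large $n$. ∎

## References

[1] G. Barrera, P. H. da Costa, M. A. Högele, *Ergodicity bounds in the Sliced Wasserstein distance for Schur stable autoregressive processes*, arXiv:2508.12092. Numbering and comparisons refer to the version by these three authors. A later revision adds G. dos Reis and renumbers the statements.

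[2] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[3] S. G. Bobkov, *Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances*, Probab. Theory Related Fields 170 (2018).

[4] S. G. Bobkov, *Central limit theorem and Diophantine approximations*, J. Theoret. Probab. 31 (2018).

[5] S. G. Bobkov, *Moments of the scores*, IEEE Trans. Inform. Theory 65 (2019).

[6] S. G. Bobkov, G. P. Chistyakov, F. Götze, *Fisher information and the central limit theorem*, Probab. Theory Related Fields 159 (2014).

[7] T. Bonis, *Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem*, Probab. Theory Related Fields 178 (2020).

[8] H.-B. Chen, J. Niles-Weed, *Asymptotics of smoothed Wasserstein distances*, Potential Anal. 56 (2022).

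[9] D. Dolgopyat, K. Fernando, *An error term in the central limit theorem for sums of discrete random variables*, Int. Math. Res. Not. (2023).

[10] P. Erdős, *On a family of symmetric Bernoulli convolutions*, Amer. J. Math. 61 (1939).

[11] C.-G. Esseen, *On mean central limit theorems*, Kungl. Tekn. Högsk. Handl. Stockholm 121 (1958).

[12] M. Gelbrich, *On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces*, Math. Nachr. 147 (1990).

[13] F. Otto, C. Villani, *Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality*, J. Funct. Anal. 173 (2000).

[14] E. Rio, *Upper bounds for minimal distances in the central limit theorem*, Ann. Inst. Henri Poincaré Probab. Stat. 45 (2009).

[15] E. Rio, *Asymptotic constants for minimal distance in the central limit theorem*, Electron. Commun. Probab. 16 (2011).
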